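\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\R}{\bm{R}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\QLJ}{\bm{Q}_{\rm LJ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf On the Volume Lost by Direction Parameterized Outer Ellipsoids of a Minkowski Sum of Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

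\begin{document}
\maketitle

\begin{abstract}
Outer ellipsoids of a Minkowski sum of $K$ ellipsoids in $\mathbb{R}^d$, $d\ge2$, are usually parameterized by a direction of tangency or by a point of the simplex. We show that the two families have the same minimum volume on all inputs if and only if $K\le2$, or $K=3$ and $d\ge3$. For large $K/d$, the worst-case ratio between the volume for the best direction and that of the L\"owner-John ellipsoid is $(\log\frac Kd+O(\log\log\frac Kd))^{(d-1)/2}$, uniformly in $d$. The growth in $K$ disappears if the weights are computed from $r$ directions, $2\le r\le d$. For each such $r$ we find the exact supremum of the ratio over all $K$. For $r=2$ it is $\frac12(\pi/2)^d$.
\end{abstract}

\section{Introduction}
Let $\mathcal{E}_1,\dots,\mathcal{E}_K$ be ellipsoids in $\mathbb{R}^d$, with Minkowski sum
\[
\mathcal{Z}:=\{\bx_1+\dots+\bx_K\mid \bx_k\in\mathcal{E}_k\}.
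\]
Such sums describe the reach sets of a linear system
\begin{equation}
\bx(t+1)=\bm{F}(t)\bx(t)+\bm{G}(t)\bu(t)\label{sys}
\end{equation}
whose initial state and inputs range over ellipsoids. Each time step adds one summand, so $K$ is often much larger than $d$. To store or transmit $\mathcal{Z}$, one replaces it by an enclosing ellipsoid, ideally the minimum volume outer ellipsoid (MVOE).

Two families of candidates are standard. The Kurzhanski family \cite{KV,KVar} has one member for each direction $\bl$, and this member touches $\mathcal{Z}$ in that direction. The family of Durieu, Walter and Polyak \cite{DWP} has one member for each positive probability vector $\ba\in\mathbb{R}^K$. Minimizing volume over the second family is equivalent to the usual $\mathcal{S}$-procedure relaxation; see \cite{KS}. The first family has only $d-1$ parameters, whatever the number of summands.

Halder \cite{Halder} presents these parameterizations as equivalent, gives the changes of variables for $K=2$, and develops fast algorithms for that case. The direction form is used to describe the volume-optimal member for many summands in \cite[Sec.~5.3]{CS}. On the other hand, Hashemi and Ruths \cite{HR} note, by counting degrees of freedom, that the weights of minimum \emph{trace} need not come from a direction. They also show numerically that tangent ellipsoids can be very eccentric. This is the closest earlier work we know. It does not quantify the loss when the direction is chosen optimally.

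We determine how far the equivalence in \cite{Halder} extends, and what is lost beyond that point. There are three results, all for $d\ge2$.
\begin{enumerate}
\item For large $K/d$, the best direction loses a factor $(\log\frac Kd+O(\log\log\frac Kd))^{(d-1)/2}$ against the MVOE in the worst case (Theorem~\ref{thmlog}). The lower bound applies to every method of selecting the direction.
\item The two families always have the same optimum exactly when $K\le2$, or $K=3$ and $d\ge3$. For every other pair $(d,K)$, the logarithm of the worst-case volume ratio has order $d\log(1+\log(1+K/d))$ (Theorem~\ref{thmall}).
\item Weights computed from $r$ directions, $2\le r\le d$, give a loss bounded independently of $K$. We find its supremum exactly (Theorem~\ref{thmr}).
\end{enumerate}
The algorithms of \cite{Halder} for two summands are not affected by these results.

Section II defines the families and the volume ratios. Section III treats one direction, and Section IV treats several. Section V works out a planar reach set, and Section VI concludes.

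\subsection*{Preliminaries}
\subsubsection{Notations}
Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $\log_+:=\max(\log,0)$. The letter $C$ denotes positive absolute constants that may change between occurrences. The vector $\bg$ is standard Gaussian in $\mathbb{R}^d$, and $\bt:=\bg/|\bg|$. For a chi variable $\chi_\nu$ with real parameter $\nu\ge1$, put
\[
c_\nu:=\E\chi_\nu=\frac{\sqrt2\,\Gamma(\frac{\nu+1}2)}{\Gamma(\frac\nu2)}\le\sqrt\nu,\qquad \gamma_\nu:=\frac{c_\nu^2}{\nu}.
\]
Thus $\gamma_1=2/\pi$, $\gamma_2=\pi/4$, and $\gamma_1\le\gamma_d\le1$. We will use $c_{d-1}c_d=d-1$, and $\E\chi_\nu^{-1}=c_\nu/(\nu-1)$ for $\nu>1$. The mean length of the first $r$ coordinates of $\bt$ is $m_r:=c_r/c_d$, so that $dm_r^2/r=\gamma_r/\gamma_d$.

\subsubsection{Ellipsoids}
Centers add under Minkowski summation, so we place them at the origin. The ellipsoid with shape matrix $\Q\succ0$ is $\{\bx\mid\bx^\top\Q^{-1}\bx\le1\}$. Its support function is $\sqrt{\bl^\top\Q\bl}$, and its volume is proportional to $\sqrt{\det\Q}$. We write $\Q_k\succ0$ for the shape matrix of $\mathcal{E}_k$. The MVOE, or L\"owner-John ellipsoid, of $\mathcal{Z}$ has shape matrix $\QLJ$.

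\section{Families of Outer Ellipsoids}
\subsection{The Parameterizations}
The simplex family consists of the shape matrices
\[
\Q(\ba):=\sum_{k=1}^K\frac{\Q_k}{\alpha_k},\qquad\alpha_k>0,\quad\sum_k\alpha_k=1.
\]
Each of these ellipsoids contains $\mathcal{Z}$, by the Cauchy-Schwarz inequality for the support functions. The determinant diverges at the boundary of the simplex, so a member $\Q_*$ of minimum volume exists.

For a nonzero $\bL\in\mathbb{R}^{d\times r}$, let $w_k:=\sqrt{\tr(\bL^\top\Q_k\bL)}$ and
\begin{equation}
\Q[\bL]:=\Big(\sum_kw_k\Big)\sum_k\frac{\Q_k}{w_k}.\label{QL}
\end{equation}
This is $\Q(\ba)$ with $\alpha_k$ proportional to $w_k$, and it is unchanged when $\bL$ is scaled. The case $r=1$ is the Kurzhanski family $\Q[\bl]$. For larger $r$, (\ref{QL}) is a low rank parameterization in the spirit of \cite{BM}.

\subsection{Worst-Case Volume Ratios}
With suprema over all $\Q_1,\dots,\Q_K\succ0$, define
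\begin{align*}
V_r(d,K)&:=\sup\ \min_{\bL}\sqrt{\det\Q[\bL]/\det\QLJ},\\
W_r(d,K)&:=\sup\ \min_{\bL}\sqrt{\det\Q[\bL]/\det\Q_*}.
\end{align*}
Clearly $1\le W_r\le V_r$. Both are nondecreasing in $K$, since replacing $\Q_K$ by two copies of $\Q_K/4$ changes none of $\mathcal{Z}$, $\Q[\bL]$ and $\det\Q_*$. For the last of these, use $\frac1{4a}+\frac1{4b}\ge\frac1{a+b}$, with equality at $a=b$.

\section{Analysis of One Direction}
\subsection{Normalization}
The ratios above are invariant under linear changes of coordinates. We call an input \emph{normalized} if $\Q_*=\I$, and then $\ba$ denotes its optimal weights. For segments, this is the position of Lewis \cite{Lewis}. Put
\[
\R_k:=\frac{\Q_k}{d\alpha_k^2},\qquad s_k(\bL):=\sqrt{\tr(\bL^\top\R_k\bL)},
\]
\[
S(\bL):=\sum_k\alpha_ks_k(\bL),\qquad U(\bL):=\sum_k\frac{\alpha_k}{s_k(\bL)}.
\]
Let $\lambda_k$ be the largest eigenvalue of $\R_k$, with unit eigenvector $\bv_k$.

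\begin{lemma}\label{lemnorm}
For a normalized input,
\begin{equation}
\tr\R_k=1,\quad\sum_k\alpha_k\R_k=\frac{\I}{d},\quad d\alpha_k\lambda_k\le1,\label{iso}
\end{equation}
and $\det\Q[\bL]\le(SU)^d$. If $\bL$ has $r<d$ orthonormal columns, then
\begin{equation}
\det\Q[\bL]\le\Big(\frac{dS^2}r\Big)^r\Big(\frac{dS(U-S)}{d-r}\Big)^{d-r}.\label{fischer}
\end{equation}
\end{lemma}
\begin{proof}
The Lagrange condition for $\log\det\Q(\ba)$ says that $\tr(\Q_k)/\alpha_k^2$ does not depend on $k$. Its $\ba$-average is $\tr\I=d$. This and $\Q_*=\I$ give (\ref{iso}).

Next, $\Q[\bL]=dS\sum_k\alpha_k\R_k/s_k$ has trace $dSU$, so the first determinant bound is the arithmetic-geometric mean (AM-GM) inequality. If $\bL$ has orthonormal columns, the diagonal block of $\Q[\bL]$ on their span has trace $dS^2$. The determinant is at most the product of the determinants of this block and the complementary one. Applying AM-GM to each gives (\ref{fischer}).
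\end{proof}

We next compare the two benchmarks. The first bound below is a form of Nesterov's $\pi/2$ theorem \cite{Nesterov,BTN}, with the dimensional constant of \cite{BOV}. We include its short proof.

\begin{lemma}\label{lembench}
$V_r(d,K)\le\min\{(\gamma_d/\gamma_1)^{d/2},\,e^K\}\,W_r(d,K)$.
\end{lemma}
\begin{proof}
We bound $\sqrt{\det\Q_*/\det\QLJ}$. First take coordinates with $\QLJ=\I$. Concavity of the square root, used in an eigenbasis of each $\Q_k$, gives
\[
1\ge\E\sum_k\sqrt{\bt^\top\Q_k\bt}\ge m_1\sum_k\sqrt{\tr\Q_k}.
\]
Hence $\tr\Q[\I]\le m_1^{-2}$, and $\det\Q_*\le(dm_1^2)^{-d}=(\gamma_d/\gamma_1)^d$.

Now take normalized coordinates. The support point $\bx:=\sqrt d\sum_k\alpha_k\R_k\bg/s_k(\bg)$ lies in $\mathcal{Z}$, so $\tr(\QLJ^{-1}\E\bx\bx^\top)\le1$. Let $\bm{B}:=\sqrt d\,\E\bx\bg^\top$. Since $d\,\E\bx\bx^\top\succeq\bm{B}\bm{B}^\top$, AM-GM gives $\sqrt{\det\QLJ}\ge|\det\bm{B}|$.

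In an eigenbasis of $\R_k$, the matrix $\E[\bg\bg^\top/s_k(\bg)]$ is diagonal. By Jensen's inequality with weight $g_i^2$, its entries are at least
\[
(\E g_i^2s_k(\bg)^2)^{-1/2}\ge(1+2\lambda_k)^{-1/2}=:t_k.
\]
Thus $\bm{B}$ is symmetric and $\bm{B}\succeq\sum_kt_k\,d\alpha_k\R_k$. Apply concavity of the logarithm to each eigenvalue of the last matrix, using $\sum_kd\alpha_k\R_k=\I$. This yields
\[
\log\det\bm{B}\ge\sum_kd\alpha_k\log t_k\ge-\sum_kd\alpha_k\lambda_k\ge-K,
\]
as required.
\end{proof}

\subsection{Choosing a Direction}
Lemma~\ref{lemnorm} suggests a random direction. However, $\E[1/s_k(\bg)]$ diverges as $\R_k$ approaches rank one. We therefore push $\bg$ away from the hyperplanes $\bv_k^\perp$ by the sign argument from Bang's solution of the plank problem \cite{Bang}. The key observation is that this push is a monotone map, so it cannot accumulate probability elsewhere.

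Fix an index set $\mathcal{N}$ and numbers $\varepsilon_k>0$ for $k\in\mathcal{N}$. Among the vectors $\bb=\sum_{k\in\mathcal{N}}\sigma_k\varepsilon_k\bv_k$ with $\sigma_k=\pm1$, let $\bb(\bx)$ maximize $|\bx+\bb|$. Ties are broken in a fixed order. Put
\[
\by(\bx):=\bx+\bb(\bx),\qquad\by:=\by(\bg).
\]
Averaging over the signs shows that $|\by|\ge|\bg|$, so $\by\ne0$ almost surely.

\begin{lemma}\label{lembang}
(i) Let $k\in\mathcal{N}$, and let $\bg_\perp$ be the component of $\bg$ orthogonal to $\bv_k$. Then
\[
\E\big[\,|\ip{\bv_k}{\by}|^{-1}\,\big|\,\bg_\perp\big]\le1+c_1\log_+(1/\varepsilon_k).
\]
(ii) For every $\M\succeq0$,
\[
\E\exp(-\by^\top\M\by/2)\le\det(\I+\M)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Flipping $\sigma_k$ does not increase $|\by|$, which gives $|\ip{\bv_k}{\by}|\ge\varepsilon_k$. Adding the optimality inequalities at two points $\bx,\bx'$ gives
\begin{equation}
\ip{\bx-\bx'}{\bb(\bx)-\bb(\bx')}\ge0.\label{mono}
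\end{equation}

For (i), consider the map $t\mapsto\ip{\bv_k}{\by(\bg_\perp+t\bv_k)}$. It is strictly increasing by (\ref{mono}), and it is a translation on each of finitely many measurable pieces. The conditional density of $\ip{\bv_k}{\by}$ is therefore at most $(2\pi)^{-1/2}=c_1/2$. The range $\varepsilon_k\le|\ip{\bv_k}{\by}|\le1$ contributes at most $c_1\log_+(1/\varepsilon_k)$ to the expectation. The rest contributes at most $1$.

For (ii), let $\bm{z}(\bx):=(\I+\M)^{-1/2}(\bx+\M\by(\bx))$. Suppose $\bm{z}(\bx)=\bm{z}(\bx')$, and let $\bm{\delta}:=\by(\bx)-\by(\bx')$. By (\ref{mono}),
\[
0=\ip{\bx-\bx'}{\bm{\delta}}+\bm{\delta}^\top\M\bm{\delta}\ge|\bx-\bx'|^2.
\]
So $\bm{z}$ is injective. It is affine on each of finitely many pieces, with linear part $(\I+\M)^{1/2}$. The matrix $(\I+\M)^{-1/2}[\,\I\ \ \M^{1/2}]$ has orthonormal rows, whence
\[
|\bm{z}(\bx)|^2\le|\bx|^2+\by(\bx)^\top\M\by(\bx).
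\]
The expectation is thus at most $(2\pi)^{-d/2}\int e^{-|\bm{z}(\bx)|^2/2}\,{\rm d}\bx$. A change of variables finishes the proof.
\end{proof}

From (ii) and $x^{-a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-tx}{\rm d}t$, we get for all $k$ and $a>0$
\begin{equation}
\E s_k(\by)^{-2a}\le\frac1{\Gamma(a)}\int_0^\infty\frac{t^{a-1}\,{\rm d}t}{\sqrt{\det(\I+2t\R_k)}}.\label{laplace}
\end{equation}
We will always take $\mathcal{N}\subseteq\{k\mid\lambda_k\ge1/2\}$ and $\varepsilon_k=\eta d\alpha_k$ for some $\eta>0$. Let $p:=\sum_{k\in\mathcal{N}}\alpha_k$. By (\ref{iso}), $\sum_{k\in\mathcal{N}}\alpha_k\bv_k\bv_k^\top\preceq2\I/d$. Cauchy-Schwarz then gives
\begin{equation}
|\bb|\le\eta\sqrt{2dp},\qquad S(\bx)\le|\bx|/\sqrt d.\label{shift}
\end{equation}

\begin{proposition}\label{propsmall}
For all $K$, $W_1(d,K)\le(1+4K/d)^d\le e^{4K}$.
\end{proposition}
\begin{proof}
Normalize the input, and take $\eta=1$ and $\mathcal{N}=\{k\mid\lambda_k\ge1/2\}$. Then $d\alpha_k\le2$ on $\mathcal{N}$, so $|\bb|\le2\sqrt K$. Also $\bb$ lies in a fixed subspace of dimension at most $K$, so $\E\ip{\bg}{\bb}\le2K$. Hence $\E|\by|^2\le d+8K$, and $\E S(\by)\le1+4K/d$ by (\ref{shift}).

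For $k\in\mathcal{N}$, Lemma~\ref{lembang}(i) gives
\[
\E\frac{\alpha_k}{s_k(\by)}\le\sqrt2\,\alpha_k\Big(1+\log_+\frac1{d\alpha_k}\Big)\le\frac{\sqrt2(2+e^{-1})}d\le\frac4d.
\]
For $k\notin\mathcal{N}$, let $\nu:=1/\lambda_k>2$. Concavity of the logarithm gives $\det(\I+2t\R_k)\ge(1+2t/\nu)^\nu$. By (\ref{laplace}) and (\ref{iso}),
\[
\E\frac1{s_k(\by)}\le\E\frac{\sqrt\nu}{\chi_\nu}\le\frac\nu{\nu-1}\le1+2\lambda_k\le1+\frac2{d\alpha_k}.
\]
Thus $\E U(\by)\le1+4K/d$. Some realization therefore has $\sqrt{SU}\le1+4K/d$, and Lemma~\ref{lemnorm} applies.
\end{proof}

From now on, $\Lambda:=\log(K/d)$.

\begin{proposition}\label{propupper}
If $K/d$ exceeds an absolute constant, then
\[
W_1(d,K)^2\le(\gamma_1/\gamma_d)^d(\Lambda+C\log\Lambda)^{d-1}.
\]
\end{proposition}
\begin{proof}
Normalize the input. Take $\eta=1/\Lambda$, $\mathcal{N}=\{k\mid\lambda_k\ge1-\eta^2\}$, and $\bl:=\by/|\by|$. Write $q:=1-p$ and $A:=c_1c_{d-1}=(d-1)m_1$. Note that $d^{-1/2}\le\sqrt{\pi/2}\,m_1\le1.26\,m_1$ and $\sqrt d\le CA$.

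We first estimate $S(\bl)$. For every $k$ we have $\E s_k(\bt)\le d^{-1/2}$. For $k\in\mathcal{N}$, splitting off the top eigenvector gives $\E s_k(\bt)\le m_1+\eta d^{-1/2}$. Moreover, by (\ref{shift}),
\[
\E|\bl-\bt|\le2\E(|\bb|/|\bg|)\le C\eta,
\]
and the norm $S$ is $d^{-1/2}$-Lipschitz. Consequently
\begin{equation}
\E S(\bl)/m_1\le1+0.26\,q+C\eta.\label{ES}
\end{equation}

We next estimate $U(\bl)$. For $k\in\mathcal{N}$, we have $s_k(\by)\ge\sqrt{1-\eta^2}\,|\ip{\bv_k}{\by}|$ and $|\by|\le|\ip{\bv_k}{\by}|+|\bg_\perp|+\eta\sqrt{2d}$. By Lemma~\ref{lembang}(i),
\begin{align*}
\E\frac1{s_k(\bl)}&\le\frac{1+(c_{d-1}+\eta\sqrt{2d})(1+c_1\log_+\varepsilon_k^{-1})}{\sqrt{1-\eta^2}}\\
&\le A(1+C\eta)(\log_+\varepsilon_k^{-1}+C).
\end{align*}
If $p>0$, Jensen's inequality gives
\[
\sum_{k\in\mathcal{N}}\alpha_k\log_+\varepsilon_k^{-1}\le p\log\Big(1+\frac K{\eta dp}\Big)\le p\Lambda+\log\Lambda+C.
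\]
For $k\notin\mathcal{N}$, we have $\tr\R_k^2\le\lambda_k<1-\eta^2$. Keeping only the constant and quadratic terms in $t$ shows that $\det(\I+2t\R_k)\ge1+2\eta^2t^2$. Then (\ref{laplace}) gives $\E s_k(\by)^{-3/2}\le C\eta^{-3/4}$. By H\"older's inequality,
\[
\E\frac1{s_k(\bl)}\le(\E|\by|^3)^{1/3}\big(\E s_k(\by)^{-3/2}\big)^{2/3}\le CA\sqrt\Lambda.
\]
Summing over $k$, we obtain for large $\Lambda$
\begin{equation}
\frac{\E U(\bl)}{A\Lambda}\le1-0.8\,q+C\,\frac{\log\Lambda}\Lambda.\label{EU}
\end{equation}

Finally, (\ref{fischer}) implies
\[
\det\Q[\bl]\le(dm_1^2)^d\Lambda^{d-1}\Big(\frac S{m_1}\Big)^{d+1}\Big(\frac U{A\Lambda}\Big)^{d-1}.
\]
Use $\log x\le x-1$, (\ref{ES}), (\ref{EU}), and $0.26(d+1)\le0.8(d-1)$. The expected logarithm of the product of the last two factors is then at most $C(d-1)\log\Lambda/\Lambda$. Some realization of $\bl$ does at least as well, and $dm_1^2=\gamma_1/\gamma_d$.
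\end{proof}

\begin{remark}
For segments, bounding $U$ is a polarization problem. The strong polarization inequality \cite{MO}, in its weighted form \cite{GOP}, supplies a unit $\bl$ with $\sum_k\alpha_k^2/\ip{\bv_k}{\bl}^2\le1$. With Cauchy-Schwarz this gives $SU\le\sqrt{K/d}$. Lemma~\ref{lembang} and (\ref{iso}) allow us to replace this power of $K/d$ by a logarithm, for summands of any shape.
\end{remark}

\subsection{Sums for Which Every Direction Is Bad}
We use two standard probabilistic facts. Let $\mathbb{P}_K$ be the empirical measure of $K$ independent samples from $\mathbb{P}$. Let $\mathcal{A}$ be a class of sets that cuts out at most $N$ subsets of any $2K$ points. The Vapnik-Chervonenkis relative deviation bound \cite{AST} states that
\begin{equation}
\mathbb{P}_K(B)\ge\mathbb{P}(B)-\sqrt{\varepsilon\,\mathbb{P}(B)}\quad\text{for all }B\in\mathcal{A},\label{VC}
\end{equation}
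except with probability at most $4Ne^{-K\varepsilon/4}$.

Second, let $\bg_1,\dots,\bg_K$ be independent copies of $\bg$. The Chevet-Gordon inequality \cite{Gordon} bounds the mean of $\max_{|\bl|=1}\sum_k|\ip{\bg_k}{\bl}|$ by $Kc_1+\sqrt{Kd}$. This maximum is a $\sqrt K$-Lipschitz function of the sample. By Gaussian concentration,
\begin{equation}
\max_{|\bl|=1}\frac1K\sum_k|\ip{\bg_k}{\bl}|\le c_1+3\sqrt{d/K},\label{chevet}
\end{equation}
except with probability at most $e^{-2d}$.

\begin{proposition}\label{proplower}
If $K/d$ exceeds an absolute constant, then
\[
V_1(d,K)^2\ge(\Lambda-\log\Lambda-C)^{d-1}.
\]
\end{proposition}
\begin{proof}
Let $n:=K/d$ and $\varepsilon:=40\log(2en)/n$. Let $\mathbb{P}$ be the law of $\bg$, and let $\mathcal{A}$ consist of the sets
\[
B_{a,b}=\{\bx\mid|\ip{\bx}{\bu}|>a,\ |\ip{\bx}{\bl}|<b\},
\]
with unit $\bu,\bl$, $a\ge0$ and $0<b\le\infty$. On a finite set, each is a fixed Boolean combination of four halfspaces. Halfspaces have VC dimension $d+1$, so Sauer's lemma allows $N=(2en)^{8d}$. Thus (\ref{VC}) fails with probability at most $4(2en)^{-2d}$. Fix a sample satisfying (\ref{VC}) and (\ref{chevet}), and set
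\begin{equation}
\Q_k:=\bg_k\bg_k^\top+\varepsilon^2\I.\label{input}
\end{equation}
By (\ref{chevet}), $\mathcal{Z}$ lies in the ball of radius $K(c_1+C\sqrt\varepsilon)$. For any unit $\bl$ we have $\Q[\bl]\succeq K^2H\M$, where
\[
H:=\frac1K\sum_k|\ip{\bg_k}{\bl}|,\qquad\M:=\frac1K\sum_k\frac{\bg_k\bg_k^\top}{|\ip{\bg_k}{\bl}|+\varepsilon}.
\]
Integrating (\ref{VC}) over $a$, with $\bu=\bl$ and $b=\infty$, gives $H\ge c_1-C\sqrt\varepsilon$. Hence also $\bl^\top\M\bl\ge H-\varepsilon\ge c_1-C\sqrt\varepsilon$.

Now let $\bu\perp\bl$ be a unit vector. By (\ref{chevet}), $|\bu^\top\M\bl|\le1$. Furthermore,
\[
\bu^\top\M\bu=\int_0^\infty\!\!\int_0^\infty\mathbb{P}_K(B_{a,b})\frac{2a\,{\rm d}a\,{\rm d}b}{(b+\varepsilon)^2}.
\]
With $\mathbb{P}$ in place of $\mathbb{P}_K$, the integral equals $\E(|g_1|+\varepsilon)^{-1}\ge c_1\log(1/\varepsilon)-C$, where $g_1$ is a scalar standard Gaussian. By independence, $\mathbb{P}(B_{a,b})\le be^{-a^2/2}$. The error from (\ref{VC}) is therefore at most
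\[
C\sqrt\varepsilon\int_0^\infty\frac{\sqrt b\,{\rm d}b}{(b+\varepsilon)^2}\le C.
\]
Taking the Schur complement of the entry $\bl^\top\M\bl$, we get
\[
\det\M\ge(c_1-C\sqrt\varepsilon)\,(c_1\log(1/\varepsilon)-C)^{d-1}.
\]
Comparison with the enclosing ball yields, for every $\bl$,
\[
\frac{\det\Q[\bl]}{\det\QLJ}\ge(1-C\sqrt\varepsilon)^{3d+1}(\log(1/\varepsilon)-C)^{d-1}.
\]
To conclude, note that $3d+1\le7(d-1)$, that $\sqrt\varepsilon\log(1/\varepsilon)\le1$, and that $\log(1/\varepsilon)\ge\Lambda-\log\Lambda-C$.
\end{proof}

\subsection{The Worst-Case Loss}
The upper and lower bounds have the same leading term.

\begin{theorem}\label{thmlog}
There are absolute constants $n_0,C$ such that, for all $d\ge2$ and $K\ge n_0d$, with $\Lambda=\log(K/d)$,
\begin{align*}
(\Lambda-\log\Lambda-C)^{\frac{d-1}2}&\le V_1(d,K)\le\Big(\frac{\gamma_d}{\gamma_1}\Big)^{\frac d2}W_1(d,K)\\
&\le(\Lambda+C\log\Lambda)^{\frac{d-1}2}.
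\end{align*}
\end{theorem}
\begin{proof}
The three inequalities are Proposition~\ref{proplower}, Lemma~\ref{lembench} and Proposition~\ref{propupper}, in that order.
\end{proof}

We can now describe all pairs $(d,K)$.

\begin{theorem}\label{thmall}
Let $d\ge2$. Then $W_1(d,K)=1$ if $K\le2$, or if $K=3$ and $d\ge3$. In every other case,
\[
\Phi/C\le\log W_1(d,K)\le\log V_1(d,K)\le C\Phi,
\]
where $\Phi:=d\log(1+\log(1+K/d))$ and $C$ is absolute.
\end{theorem}
\begin{proof}
For a normalized input, $\Q[\bl]=\I$ whenever all $s_k(\bl)$ are equal. This asks for a common unit zero of the $K-1$ quadratic forms $\R_k-\R_1$. They are traceless, so they have mean zero on the sphere. For $K\le2$, a zero exists by continuity. For $K=3$ and $d\ge3$, Brickman's theorem \cite{Brickman} says that the image of the unit sphere under a pair of quadratic forms is convex. The image therefore contains its mean $(0,0)$.

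For the other cases, let $\bu_1,\bu_2,\bu_3$ be unit vectors in a plane with sum zero. For positive $a_1,a_2,a_3$ with sum $a$,
\[
\det\sum_{i=1}^3\frac{\bu_i\bu_i^\top}{a_i}=\frac{3a}{4a_1a_2a_3}.
\]
If the $a_i$ are proportional to $|\ip{\bu_i}{\bl}|$, then one of them is the sum of the other two. Hence $a_1a_2a_3\le a^3/32$, whereas equal weights give $a^3/27$.

Let $j:=\min\{\lfloor d/2\rfloor,\lfloor(K-1)/3\rfloor\}$ if $K\ge4$, and $j:=1$ if $(d,K)=(2,3)$. Place a triple of matrices $\bu_i\bu_i^\top$ in each of $j$ orthogonal planes. If $d>2j$, add the projector onto the remaining coordinates. This gives at most $K$ matrices $\Q_k$, with positive definite sum. For any positive weights that come from a direction, averaging them within each triple divides the determinant by at least $(32/27)^j$.

To obtain positive definite summands, add $\tau\I$ to each. As $\tau\downarrow0$, a subsequence of optimal unit directions converges to some $\bl$. The weights then converge to weights proportional to $\sqrt{\bl^\top\Q_k\bl}$. If the $k$th limit weight vanishes, the determinant diverges, because $\Q(\ba)\succeq\sum_i\Q_i+(\alpha_k^{-1}-1)\Q_k$, while $\det\Q_*$ stays bounded. Otherwise the comparison above passes to the limit. By monotonicity in $K$,
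\begin{equation}
W_1(d,K)\ge(32/27)^{j/2}.\label{hex}
\end{equation}

Let $n_1\ge n_0$ be a large absolute constant. For $K\ge n_1d$, the claim follows from Theorem~\ref{thmlog} and $\gamma_d/\gamma_1\le\pi/2$. For $K\le n_1d$, both $j$ and $\Phi$ are within absolute constant factors of $K$. The lower bound then follows from (\ref{hex}). Proposition~\ref{propsmall} and Lemma~\ref{lembench} give the upper bound $\log V_1\le5K$.
\end{proof}

\section{Several Directions}
For $r\ge2$, the reciprocal of $s_k(\bL)$ is integrable over random $\bL$ even when $\R_k$ has rank one. No push is needed, and the worst case can be found exactly.

\subsection{An Inequality for Random Projections}
The function $f$ below is not convex on $(0,1]$ in general, so Jensen's inequality does not suffice.

\begin{lemma}\label{lemproj}
Let $2\le r<d$, let $\bm{P}$ be a uniformly random orthogonal projector of rank $r$ in $\mathbb{R}^d$, and let
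\[
f(x):=(d+1)\sqrt x+(r-1)/\sqrt x.
\]
Then $\E f(\tr(\bm{P}\R))\le2dm_r$ for every $\R\succeq0$ of trace one.
\end{lemma}
\begin{proof}
The entry $P_{11}$ has the ${\rm Beta}(\frac r2,\frac{d-r}2)$ law. So $\E P_{11}^{1/2}=m_r$ and $\E P_{11}^{-1/2}=m_r(d-1)/(r-1)$, which gives equality when $\R$ has rank one.

The expectation depends only on the eigenvalues of $\R$. It is continuous in them, by domination with $\sum_iP_{ii}^{-1/2}$. Let $\R=\diag(\xi_1,\dots,\xi_n,0,\dots,0)$, with $\xi_i>0$, be a maximizer. We assume $n\ge2$ and derive a contradiction. Put
\[
x:=\sum_{i\le n}\xi_iP_{ii},\quad T:=\sum_{i\le n}P_{ii},\quad\Omega:=\sum_{i<j\le n}P_{ij}^2,
\]
and $x_0:=3(r-1)/(d+1)$. Then $x_0>r/d$, and
\[
f''(x)=\tfrac{d+1}4\,x^{-5/2}(x_0-x).
\]
For $i<j\le n$, the $(i,j)$ and $(j,i)$ entries of $\R$ can be perturbed together with either sign. The second order condition gives $\E P_{ij}^2f''(x)\le0$. Differentiation under the expectation is valid because $|P_{ij}|/x$ is bounded and $x^{-1/2}$ is integrable. Let $\widetilde\E$ denote expectation under the law reweighted in proportion to $\Omega x^{-5/2}$. Summing over the pairs yields
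\begin{equation}
\widetilde\E x\ge x_0.\label{second}
\end{equation}

\emph{Step 1: reduction to $r=2$ and $n\le3$.} Since $\E x=r/d<x_0$, (\ref{second}) shows that $x$ is not constant. Under the weight $\Omega$, the variables $x$ and $x^{-5/2}$ are then strictly negatively correlated. So
\begin{equation}
\mu:=\E[\Omega x]/\E\Omega>x_0.\label{mu}
\end{equation}
From $\sum_{j\ne1}P_{1j}^2=P_{11}(1-P_{11})$ and symmetry,
\[
a:=\frac{\E P_{12}^2P_{11}}{\E P_{12}^2}=\frac{\E P_{11}^2(1-P_{11})}{\E P_{11}(1-P_{11})}=\frac{r+2}{d+4}.
\]
As $\tr\bm{P}=r$, the same ratio with $P_{33}$ in place of $P_{11}$ is $(r-2a)/(d-2)$. Each index belongs to a fraction $2/n$ of the pairs in $\Omega$. Therefore
\[
\mu=\frac rd+\vartheta\Big(a-\frac rd\Big),\qquad\vartheta:=\frac{2(d-n)}{n(d-2)}\in\Big[0,\frac2n\Big].
\]
If $r\ge3$, or if $r=2$ and $d\le8$, then $a\le x_0$, contradicting (\ref{mu}). So $r=2$, $d\ge9$, and $a>2/d$. If $n\ge4$, then $\mu\le\frac1d+\frac2{d+4}\le x_0$. If $n=3$ and $d=9$, then $\mu<0.28<x_0$. What remains is $n=2$ with $d\ge9$, and $n=3$ with $d\ge10$.

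\emph{Step 2: the remaining cases.} Write $\bm{P}=\bL\bL^\top$, where $\bL$ is a uniformly random orthonormal $2$-frame. Let $\bm{X}$ be the first $n$ rows of $\bL$, and let $\bm{Y}:=\bm{X}^\top\bm{X}$, a $2\times2$ matrix of trace $T$. The density of $\bm{X}$ is proportional to $\det(\I-\bm{Y})^{\kappa/2}$ on $\{\bm{Y}\prec\I\}$, where $\kappa:=d-n-3>0$ \cite[Ch.~7]{Eaton}.

The weight $\Omega x^{-5/2}$ is homogeneous of degree $-1$ in $\bm{X}$. On a ray $\bm{X}=t\bm{X}_0$, the reweighted radial density is thus proportional to $t^{2n-2}\det(\I-t^2\bm{Y}_0)^{\kappa/2}$. Integration by parts in $t$, followed by convexity of $y/(1-y)$, gives
\[
2n-1=\kappa\,\widetilde\E\tr\big(\bm{Y}(\I-\bm{Y})^{-1}\big)\ge\frac{\kappa\,\widetilde\E T}{1-\widetilde\E T/2}.
\]
Hence $\widetilde\E T\le(2n-1)/(d-7/2)$.

Now permute the first $n$ coordinates. This preserves $\Omega$, $T$ and the law of $\bm{P}$, and the average of $x$ over the permutations is $T/n$. By negative correlation, the average of $x^{-3/2}$ is at most $T/n$ times the average of $x^{-5/2}$. It follows that
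\[
\widetilde\E x\le\frac{\widetilde\E T}n\le\frac{2-1/n}{d-7/2}.
\]
In both remaining cases the right side is less than $3/(d+1)=x_0$. This contradicts (\ref{second}).
\end{proof}

\subsection{The Exact Worst Case}
\begin{theorem}\label{thmr}
For $2\le r\le d$,
\begin{align*}
\sup_KV_r(d,K)&=\Big(\frac{\gamma_r}{\gamma_1}\Big)^{\frac d2}\Big(\frac r{r-1}\Big)^{\frac{d-r}2},\\
\sup_KW_r(d,K)&=\Big(\frac{\gamma_r}{\gamma_d}\Big)^{\frac d2}\Big(\frac r{r-1}\Big)^{\frac{d-r}2}.
\end{align*}
In particular, $\sup_KV_2(d,K)=\frac12(\pi/2)^d$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lembench}, it suffices to bound $W_r$ from above and $\sup_KV_r$ from below. Write $D:=\gamma_r^d(r/(r-1))^{d-r}$.

For the upper bound, normalize the input. If $r=d$, then $\Q[\I]=\I$, as required. If $r<d$, let $\bL$ be a uniformly random orthonormal $r$-frame. Rearranging (\ref{fischer}) and applying AM-GM to $2d$ factors gives
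\begin{align*}
\det\Q[\bL]&\le\frac D{\gamma_d^d}\Big(\frac S{m_r}\Big)^{d+r}\Big(\frac{(r-1)(U-S)}{(d-r)m_r}\Big)^{d-r}\\
&\le\frac D{\gamma_d^d}\Big(\frac{\sum_k\alpha_kf(s_k^2)}{2dm_r}\Big)^{2d}.
\end{align*}
By Lemma~\ref{lemproj}, the last fraction has mean at most one. It is therefore at most one for some $\bL$.

For the lower bound, fix $\varepsilon>0$, use the input (\ref{input}) with an infinite Gaussian sample, and let $K\to\infty$. Scale $\bL$ to have unit Frobenius norm. Then $|\bL^\top\bg_k|\le w_k\le|\bL^\top\bg_k|+\varepsilon$. So $K^{-2}\Q[\bL]$ dominates the empirical version of
\[
\bm{D}_\varepsilon(\bL):=\E|\bL^\top\bg|\;\E\frac{\bg\bg^\top}{|\bL^\top\bg|+\varepsilon}.
\]
The integrands are Lipschitz in $\bL$ with integrable constants. The strong law of large numbers therefore holds uniformly in $\bL$. Likewise, $\mathcal{Z}/K$ eventually lies in the ball of radius $c_1+2\varepsilon$. Thus
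\[
\sup_KV_r(d,K)^2\ge(c_1+2\varepsilon)^{-2d}\min_{\bL}\det\bm{D}_\varepsilon(\bL).
\]
As $\varepsilon\downarrow0$, these determinants form an increasing family of continuous functions on a compact set. Their minima converge to the infimum of the pointwise limit. Since $c_1^2=\gamma_1$, it remains to show that this limit is at least $D$ for each $\bL$.

By rotation invariance, assume that $\bL$ is diagonal. Write the first $r$ coordinates of $\bg$ as $\chi_r\bm{\phi}$, with $\bm{\phi}$ uniform on the unit sphere of $\mathbb{R}^r$ and independent of $\chi_r$. Then $|\bL^\top\bg|=\chi_r\,\omega(\bm{\phi})$ for a function $\omega$ with integrable logarithm. The matrix $\bm{D}_\varepsilon(\bL)$ is diagonal. For $i>r$, its $i$th entry tends to
\[
\frac{c_r^2}{r-1}\,\E\omega\;\E\omega^{-1}\ge\frac{r\gamma_r}{r-1},
\]
where the left side may be infinite. For $i\le r$, the limit is
\[
\gamma_r\,\E\omega\;\E[r\phi_i^2/\omega]\ge\gamma_r\,\E\omega\,\exp(-\E[r\phi_i^2\log\omega]),
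\]
by Jensen's inequality. The product of these $r$ entries is at least $\gamma_r^r(\E\omega)^re^{-r\E\log\omega}\ge\gamma_r^r$. The product of all $d$ entries is thus at least $D$.
\end{proof}

\section{A Planar Example}
The logarithmic loss already occurs for a sampled oscillator. In (\ref{sys}), let $\bm{F}$ be the planar rotation by $\pi/K$, where $K\ge3$. Let $\bm{G}=(1,0)^\top$, $|u|\le1$ and $\bx(0)=0$. The reach set at time $K$ is a sum of $K$ segments, which we view as degenerate ellipses. It is a regular $2K$-gon, whose MVOE is the disc of radius $\varrho=1/\sin\frac\pi{2K}$.

The matrix $\Q[\bl]$ is defined when the unit vector $\bl$ is orthogonal to no segment. Up to order, the numbers $w_k$ are then $\sin\varphi_k$, where $\varphi_k=\varphi+k\pi/K$, $0\le k<K$, for some $\varphi\in(0,\pi/K)$. Put
\[
H=\sum_k\sin\varphi_k,\quad H'=\sum_k\cos\varphi_k,\quad J=\sum_k\frac1{\sin\varphi_k}.
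\]
In an orthonormal basis starting with $\bl$,
\[
\Q[\bl]=H\begin{bmatrix}H&H'\\H'&J-H\end{bmatrix}.
\]
Since $H^2+H'^2=\varrho^2$, its determinant is $H^2(HJ-\varrho^2)$. We have $\varrho\cos\frac\pi{2K}\le H\le\varrho$. By convexity and symmetry, $J$ is smallest at $\varphi=\pi/(2K)$. Using $\sin t\le t$ there gives
\[
J\ge\frac{4K}\pi\sum_{k=0}^{\lfloor K/2\rfloor-1}\frac1{2k+1}\ge\frac{2K}\pi\log K.
\]
As $2K/\pi\ge\varrho\cos\frac\pi{2K}$, every admissible direction satisfies
\[
\frac{\det\Q[\bl]}{\det\QLJ}\ge\cos^4\Big(\frac\pi{2K}\Big)\log K-1.
\]
This matches the leading term of Theorem~\ref{thmlog} for $d=2$. With two directions, $\Q[\I]=(K^2/2)\I$. Its area ratio increases to $\pi^2/8$, the value in Theorem~\ref{thmr}.

\section{Conclusions}
For volume minimization in dimension $d\ge2$, the direction and simplex parameterizations are interchangeable on all inputs only for at most two summands, or for three when $d\ge3$. With many summands, every member of the Kurzhanski family can exceed the MVOE in volume by a factor of about $(\log(K/d))^{(d-1)/2}$, and this is the worst case. A second direction bounds the factor by $\frac12(\pi/2)^d$, which is the best bound valid for all $K$. The upper bounds are existence statements: their proofs use the optimal simplex weights, and we make no claim about the cost of finding the best directions.

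\end{document}
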